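\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Adaptivity under Hierarchical Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian adaptive data analysis asks how many samples are needed to answer adaptively chosen statistical queries when the curator and the analyst share a correct prior. In 2016, Elder showed that adaptivity costs the posterior mean nothing under a Dirichlet prior, and that it can be ruinous under priors built from error-correcting codes. Neither result covers the hierarchical priors on which much of applied Bayesian statistics rests.

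We show that for hierarchical models with independent measurements, the cost is governed by the number of levels. Consider a model of polynomial size $D$ with a fixed number $\ell$ of levels and arbitrary conditional distributions. The posterior mean attains the static sample complexity up to a factor $O(\log^{2\ell-1}D)$, even if the analyst sees the data, and it can lose a factor $\Omega(\log^\ell D)$. Consequently, for Markov random field priors on a subgraph-closed class of graphs, the loss is polylogarithmic exactly when the class omits some path. The main tool is a monotonicity inequality for exchangeable sequences, which shows that a stable Bayesian model cannot learn suddenly.
\end{abstract}

\section{Introduction}

An analyst who reuses a data set picks each question in light of earlier answers, and so risks fitting the noise in the sample. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{dfhprr} modeled this as a game. A curator holds $n$ independent records from a population $p$ on a universe $\X$. An analyst submits $q$ \emph{queries} $f:\X\to[0,1]$ in sequence. The curator \emph{wins} if, with probability $1-\delta$, every answer is within $\eps$ of $p(f)=\E_{x\sim p}f(x)$.

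For queries fixed in advance, the sample complexity is $\Theta(\eps^{-2}\log(q/\delta))$. Adaptive queries are far more expensive in general \cite{hu,su}. The best general upper bound, due to Gribelyuk et al.\ \cite{glm} and improving on \cite{dfhprr,bnsssu}, is
\[\tilde O\left(\frac1{\eps^2}+\min\left\{\frac{\sqrt q}\eps,\frac{\sqrt{\log|\X|}}{\eps^2}\right\}\right).\]
This is polynomial in either the number of queries or the dimension of a record, and the curator must hide the data and perturb his answers.

Elder \cite{challenges} proposed a Bayesian version of the game, in which $p$ is drawn from a public prior and the analyst has no other knowledge of it. (Nissim, Stemmer and Tsfadia \cite{nst} prove computational lower bounds in a related model.) The natural curator then reports the posterior mean. Elder found priors based on codes that defeat this curator \cite{challenges}. He also proved that under a Dirichlet prior it achieves the static bound, because every query has an $O(1/n)$-subgaussian posterior \cite{elder}. Marchal and Arbel \cite{ma} later determined the optimal variance proxy. Elder traced the contrast to the stability of the posterior mean under new data, and conjectured that other conjugate priors behave like the Dirichlet.

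One would like to recognize a safe prior from the way it is built. High-dimensional priors are commonly built as hierarchies: effects are drawn given group parameters, which are drawn given hyperparameters, and so on for a few levels. The pieces are often neither conjugate nor unimodal, and a single record can carry a great deal of information about a hyperparameter.

We prove that for such a model with independent measurements, shallowness alone is enough. If there are $\ell$ levels and $D$ parameters, each taking $M$ values, then the posterior mean wins once
\[n\ge(CL)^{2\ell-1}\cdot\frac1{\eps^2}\log\frac{2q}\delta,\qquad L=\ell\log(2nDM)+\log\frac1\delta.\]
No assumption is made on the conditional distributions, and the data may be published in full. We also prove that the exponent must grow linearly with $\ell$. For a hierarchy of fixed depth and polynomial size, the worst-case price that the posterior mean pays for adaptivity is therefore $(\log D)^{\Theta(\ell)}$.

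The difficulty is a possible phase transition. Two values of a hyperparameter might explain the first $n$ records equally well and yet make very different predictions about the next one. We exclude this by showing that in a stable model, the \emph{relative} growth rate of information can only decline slowly. Fast growth now would have to continue until more had been learned than there is to know. This converts stability at one level of the hierarchy into stability at the next.

Section \ref{sqa} sets up the notion of concentration that we use. Section \ref{hier} proves the upper and lower bounds, and section \ref{cat} extends the upper bound to categorical data. Section \ref{disc} derives the dichotomy for graphical priors and treats continuous parameters, and section \ref{conc} lists what remains open. Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural.

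\section{Approximate Subgaussianity and Query Accuracy}\label{sqa}

A random variable $Y$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For a general prior, we cannot ask for $\sigma^2\approx1/n$ after every data set: even a coin with two possible biases can produce an ambiguous sample. We therefore allow an exceptional part, which must be the same for all queries.

\begin{defn}\label{approx}A distribution $\mu$ over populations is \emph{$(\sigma^2,\eta)$-subgaussian} if there is a measure $\nu\le\mu$ of mass at least $1-\eta$ with the following property. For each query $f$, some $c_f\in[0,1]$ satisfies
\[\nu\{p:|p(f)-c_f|>t\}\le2e^{-t^2/2\sigma^2}\qquad\text{for all }t>0.\]\end{defn}

Write $S_j=(x_1,\dotsc,x_j)$ for the first $j$ records and $\hat p=\E[p\mid S_n]$ for the posterior mean. The basic reduction of \cite{elder} survives this relaxation.

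\begin{prop}\label{game}Suppose that the posterior given $S_n$ is $(\sigma^2,\eta)$-subgaussian with probability at least $1-\eta$. Let the analyst see $S_n$. With probability at least $1-2\eta-\delta/2$, all $q$ of her queries satisfy
\[|\hat p(f)-p(f)|\le\eta+3\sigma+\sigma\sqrt{2\log(4q/\delta)}.\]\end{prop}
\begin{proof}Fix such a sample and the analyst's coins. This determines all the queries and leaves $p$ distributed according to the posterior. Integrating the tail bound gives $|\hat p(f)-c_f|\le\eta+\sqrt{2\pi}\,\sigma$. Now take a union bound over the queries under $\nu$.\end{proof}

We will obtain concentration from the squared Hellinger distance $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $H$ is a metric, and that $H^2$ is convex, at most $2$, and subadditive over products. The affinity $1-H^2/2$ is multiplicative over products and is at least $\sum_x\min(P(x),Q(x))$. The next lemma combines known facts about strong data processing (see \cite{op}) with the argument of Bobkov and G\"otze \cite{bg}.

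\begin{lem}\label{channel}Let $z_1,\dotsc,z_m$ be independent and finitely valued. Given $z$, draw $y_i\sim R_{i,z_i}$ independently, where $H^2(R_{i,a},R_{i,b})\le r$ for all $i,a,b$. For bounded $f$, let $g(z)=\E[f(y)\mid z]$. Then
\begin{enumerate}
\item $\Var g(z)\le4r\Var f(y)$.
\item If $f$ takes values in $[0,1]$, then $g(z)$ is $r$-subgaussian.
\end{enumerate}\end{lem}
\begin{proof}First let $m=1$, let $z$ have any law $\pi$, and let $\bar R=\pi R$ be the law of $y$. If $\E\phi(z)=0$, then Cauchy--Schwarz gives, at each output symbol,
\[(\E\,\phi R_z)^2=\Big(\E\,\phi\,(\sqrt{R_z}-\sqrt{\bar R})(\sqrt{R_z}+\sqrt{\bar R})\Big)^2\le4\bar R\;\E\,\phi^2(\sqrt{R_z}-\sqrt{\bar R})^2.\]
Divide by $\bar R$ and sum, using $H^2(R_z,\bar R)\le r$. For $\Delta=\phi\pi$, the result reads $\sum(\Delta R)^2/\pi R\le4r\sum\Delta^2/\pi$. Since $\pi$ was arbitrary and
\[\KL(\pi+\Delta\|\pi)=\int_0^1(1-t)\sum\frac{\Delta^2}{\pi+t\Delta}\,dt,\]
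we conclude that
\begin{equation}\KL(\pi'R\|\pi R)\le4r\KL(\pi'\|\pi)\qquad\text{for all }\pi'.\label{sdpi}\end{equation}
This extends to any $m$, for product $\pi$ and arbitrary $\pi'$. Indeed, expand the left side by the chain rule. By convexity, the $i$th term can only increase if we condition on $z_{<i}$ in place of $y_{<i}$. Apply the case $m=1$ to each term and use the chain rule again.

Taking $\pi'=(1+s(g-\E g))\pi$ and $s\to0$ in \eqref{sdpi} gives $\Var\E[g\mid y]\le4r\Var g$. The covariance of $\E[g\mid y]$ and $f(y)$ is $\Var g$, so the first claim follows by Cauchy--Schwarz. For the second, Pinsker's inequality gives $|\E_{\pi'}g-\E_\pi g|\le\sqrt{2r\KL(\pi'\|\pi)}$. By the Gibbs variational formula,
\[\log\E e^{\lambda(g-\E g)}\le\sup_{k\ge0}\big(|\lambda|\sqrt{2rk}-k\big)=\lambda^2r/2.\qedhere\]\end{proof}

\section{Hierarchical Priors on Independent Measurements}\label{hier}

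\begin{defn}An \emph{$(\ell,D,M)$-hierarchical prior} lives on a forest with $D$ nodes, whose leaves form level $1$ and whose roots form level $\ell$. Every parent is one level above its children. Each node $u$ has a state $z_u\in\{1,\dotsc,M\}$. The roots draw their states independently from arbitrary distributions. Going down the forest, each child $v$ of a node $u$ independently draws $z_v\sim T_v(z_u,\cdot)$, where $T_v$ is an arbitrary transition matrix.

A \emph{hierarchical model} also gives each leaf $v$ arbitrary distributions $Q_{v,1},\dotsc,Q_{v,M}$ on a countable set $\X_v$. A record has one measurement per leaf, and the population is $p=\bigotimes_vQ_{v,z_v}$.\end{defn}

For example, the leaves might be genes and their parents pathways, with a root that controls how many pathways are active. Our main result is the following.

\begin{thm}\label{main}Let $0<\eta<1/2$ and $L=\ell\log(2nDM)+\log(1/\eta)$. In every $(\ell,D,M)$-hierarchical model, with probability at least $1-\eta$, the posterior after $n$ records is $\big((CL)^{2\ell-1}/n,\ \eta\big)$-subgaussian.\end{thm}

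\begin{cor}\label{wins}In every $(\ell,D,M)$-hierarchical model, the posterior mean wins, even against an analyst who sees the data, provided that
\[n\ge\Big(C\ell\log(2nDM)+C\log\frac1\delta\Big)^{2\ell-1}\cdot\frac1{\eps^2}\log\frac{2q}\delta.\]\end{cor}
\begin{proof}Use Proposition \ref{game} with $\eta=\eps\delta/4$. The hypothesis implies $1/\eps\le n$, so $\log(1/\eta)\le\log(4n/\delta)$.\end{proof}

Each level can really cost a logarithm.

\begin{thm}\label{lower}For all integers $k\ge2$ and $\ell,n\ge1$, there is a hierarchical model with $\ell$ levels, $M=2^k$ and $D\le n2^{5k\ell}$ in which the following holds for every $q\ge2$. With probability at least $c$, an analyst who asks $q$ queries and sees only the answers makes the posterior mean err by at least
\[c\min\left\{1,\sqrt{(k/2)^\ell\,\frac{\log q}n}\right\}.\]\end{thm}

With a budget of $D\ge n^2$ nodes, we may take $k$ of order $(\log D)/\ell$. For fixed $\ell$, the worst-case overhead thus lies between $\log^\ell D$ and $\log^{2\ell-1}D$. At the other extreme, $k=4$ and $n=2^\ell$ give constant error on the second query with $D\le n^{21}$. Logarithmic depth already makes the overhead polynomial.

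\subsection{Revealing the Levels}\label{levels}

For a node $u$, let $x^u$ and $S_j^u$ denote the measurements at the leaves below $u$. Consider the subtree of $u$ as a model by itself, started from $z_u=a$. Let $P_{u,a}$ be the law of $S_j^u$ in this model, and let $\hat P_{u,a}$ be the conditional law of $x_{j+1}^u$ given $S_j^u$. We suppress $j$ in this notation. Thus $\hat P_{u,a}$ is the prediction that state $a$ makes about the next record. It depends on $S_j^u$, and we define it arbitrarily when $P_{u,a}(S_j^u)=0$. Set
\begin{gather*}K=(\ell+3)\log(5nDM)+2\log(1/\eta),\\r_h=\frac{2K}n(10^6K^2)^{h-1},\qquad\eta_h=(5nDM)^{h-1}e^{-K}.\end{gather*}
We will often use $\ell\le D$, $r_h\ge1/n$ and $r_1+\dotsb+r_h\le2r_h$. The key lemma says that two states which both explain the past must nearly agree about the future.

\begin{lem}\label{key}For every node $u$ at level $h$, all states $a,b$ and every $j\ge n$, the event $H^2(\hat P_{u,a},\hat P_{u,b})>r_h$ has mass at most $\eta_h$ under the measure $\min(P_{u,a},P_{u,b})$.\end{lem}

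We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{main}]Fix $j\ge n$. Let $\hat a_u$ be a state maximizing $P_{u,a}(S_j^u)$. Call a state $a$ of a level-$h$ node $u$ \emph{bad} if $H^2(\hat P_{u,a},\hat P_{u,\hat a_u})>r_h$. Wherever $\hat a_u=b$, we have $P_{u,a}=\min(P_{u,a},P_{u,b})$. Summing Lemma \ref{key} over $b$ therefore gives
\begin{equation}P_{u,a}(a\text{ is bad})\le M\eta_h.\label{bad}\end{equation}
So the event $B$ that some node is in a bad state has probability at most $DM\eta_\ell$.

Now reveal the states from the top down. Let $\F_i$ be generated by $S_j$ and the states at levels $i$ and above. Given $\F_i$, the next record has law
\[\Pi_i=\bigotimes_{u\text{ at level }i}\hat P_{u,z_u}.\]
Let $f$ be a function that may depend on $S_j$, and put $g_i=\E[f(x_{j+1})\mid\F_i]$. Then $g_i=\Pi_i(f)$ for $i\le\ell$, and these variables form a martingale from $g_{\ell+1}=\E[p(f)\mid S_j]$ to $g_1=p(f)$.

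Obtain $\tilde\Pi_i$ from $\Pi_i$ by replacing every bad $z_u$ with $\hat a_u$, and let $\tilde g_i=\tilde\Pi_i(f)$. Outside $B$, nothing has changed. Given $\F_{i+1}$, the states at level $i$ are independent, since both their conditional prior and their likelihood $\prod_uP_{u,z_u}(S_j^u)$ are products. Any two possible values of a factor of $\tilde\Pi_i$ are within $4r_i$ in $H^2$. Hence Lemma \ref{channel} applies to $\tilde g_i$, conditionally on $\F_{i+1}$, with $r=4r_i$.

Take $j=n$ and let $f$ be a query. By iterated conditioning,
\[Y=\sum_{i=1}^\ell\big(\tilde g_i-\E[\tilde g_i\mid\F_{i+1}]\big)\]
is centered and $\sigma_0^2$-subgaussian given $S_n$, where $\sigma_0^2=8r_\ell$. Let $G$ be the event that $B$ does not occur and $\Pr[B\mid\F_{i+1}]\le1/(n\ell)$ for all $i\le\ell$. This event does not depend on $f$. On it,
\[|p(f)-\hat p(f)-Y|\le1/n\le\sigma_0.\]
It follows that
\[\Pr\big[G,\ |p(f)-\hat p(f)|>t\mid S_n\big]\le2e^{-t^2/8\sigma_0^2}.\]
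Indeed, for $t\ge2\sigma_0$ the event implies $|Y|>t/2$, and for smaller $t$ the right side exceeds $1$.

By Markov's inequality, $\Pr[G^c]\le(1+n\ell^2)DM\eta_\ell\le\eta^2$. So $\Pr[G^c\mid S_n]\le\eta$ with probability at least $1-\eta$. Restricting the posterior to $G$ gives the measure $\nu$ of Definition \ref{approx}, with $\sigma^2=32r_\ell\le(1000K)^{2\ell-1}/n$.\end{proof}

\subsection{Stability and the Growth of Information}

To prove Lemma \ref{key}, we need a form of stability that can be passed up the hierarchy. The following is an averaged version of spectral independence \cite{alo}. It makes sense in any model with a random parameter that determines $p$.

\begin{defn}A model is \emph{$(\rho,\gamma)$-stable from time $n$} if, for every $j\ge n$ and every $f:\X\to[-1,1]$ chosen as a function of $S_j$,
\[\E\Var\big(p(f)\mid S_j\big)\le\rho\,\E\Var\big(f(x_{j+1})\mid S_j\big)+\gamma.\]\end{defn}

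\begin{lem}\label{stable}Suppose that Lemma \ref{key} holds at levels $1,\dotsc,h$ and that $r_h\le1/16$. Form a model from some nodes at level $h$ and their descendants, with arbitrary independent priors on the top nodes. This model is $(64r_h,\ 16\ell DM\eta_h)$-stable from time $n$.\end{lem}
\begin{proof}Define $B$, $g_i$ and $\tilde g_i$ in this model as in section \ref{levels}. Inequality \eqref{bad} holds for every state, so $\Pr[B]\le DM\eta_h$ whatever the top priors are. Put $F=(f-g_{h+1})^2\le4$. Then $|g_i-\tilde g_i|\le2\cdot1_B$ and $\tilde\Pi_i(F)\le\Pi_i(F)+4\cdot1_B$. By Lemma \ref{channel},
\begin{align*}\E\Var(g_i\mid\F_{i+1})&\le2\E\Var(\tilde g_i\mid\F_{i+1})+8\Pr[B]\\&\le32r_i\,\E\tilde\Pi_i(F)+8\Pr[B]\\&\le32r_i\,\E\Var\big(f(x_{j+1})\mid S_j\big)+16\Pr[B].\end{align*}
Summed over $i\le h$, the left sides give $\E\Var(p(f)\mid S_j)$.\end{proof}

The next lemma is the heart of the argument. Its bound is relative to the amount already learned, which is what will let us add up many children that each carry very little information.

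\begin{lem}\label{growth}Consider any model that is $(\rho,\gamma)$-stable from time $n$, where $1/n\le\rho\le1/(48K)$ and $\gamma\ge e^{-K}$ for some $K\ge1$. Let $\xi\in[-1,1]$ be a function of the parameter, and put $m_j=\E[\xi\mid S_j]$ and $N_j=\E m_j^2$. Then for all $j\ge n$,
\[N_{j+1}-N_j\le48K\rho\,N_j+2n\gamma.\]\end{lem}

The proof imitates the monotonicity of frequency behind backward uniqueness for the heat equation \cite{an,poon}. The averaging step is the one used to compare up and down walks on high-dimensional expanders \cite{ko}.

\begin{proof}The sequence $N_i$ is nondecreasing and at most $1$. Write $\Delta_i=N_i-N_{i-1}$ and $\omega_i=\Delta_i/N_i$. Fix $i\ge n+1$. View $m_i$ as a symmetric function of $i$ records, and average it over the ways to leave one record out of $S_{i+1}$:
\[U=\frac1{i+1}\sum_{k=1}^{i+1}m_i(S_{i+1}\setminus x_k).\]
Exchangeability and the martingale property give $\E[m_{i+1}U]=N_i$.

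Each diagonal term in $\E U^2$ has expectation $N_i$. For the other terms, apply stability at time $i-1$ to $f(x)=m_i(S_{i-1},x)$:
\[\E[f(x_i)f(x_{i+1})]=\E[p(f)^2]=N_{i-1}+\E\Var\big(p(f)\mid S_{i-1}\big)\le N_{i-1}+\rho\Delta_i+\gamma.\]
By Cauchy--Schwarz,
\[N_i^2\le N_{i+1}\,\E U^2\le N_{i+1}\Big(N_i-\frac i{i+1}\big((1-\rho)\Delta_i-\gamma\big)\Big).\]
Suppose $\Delta_i\ge n\gamma$, so that $\gamma\le\rho\Delta_i$. Dividing by $N_iN_{i+1}$ and using $i/(i+1)\ge1-\rho$, we obtain
\begin{equation}\omega_{i+1}\ge(1-3\rho)\omega_i,\qquad\text{and hence also}\qquad\Delta_{i+1}\ge(1-3\rho)\Delta_i.\label{mono}\end{equation}

We may assume $\Delta_{j+1}>2n\gamma$, as otherwise there is nothing to prove. Let $w=\lfloor1/(6\rho)\rfloor\ge1/(12\rho)$, so that $(1-3\rho)^w\ge1/2$. Iterating \eqref{mono} shows that $\Delta_{j+1+t}\ge n\gamma$ and $\omega_{j+1+t}\ge\omega_{j+1}/2$ for $0\le t\le w$. Therefore
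\[e^{-K}\le\gamma\le N_{j+1}=N_{j+1+w}\prod_{t=1}^w(1-\omega_{j+1+t})\le e^{-w\omega_{j+1}/2}.\]
This gives $\omega_{j+1}\le24K\rho\le1/2$, and so $\Delta_{j+1}=N_j\,\omega_{j+1}/(1-\omega_{j+1})\le48K\rho N_j$.\end{proof}

\subsection{Climbing the Hierarchy}

\begin{proof}[Proof of Lemma \ref{key}]We induct on the level. At a leaf, $\hat P_{u,a}=Q_{u,a}$. If $H^2(Q_{u,a},Q_{u,b})>r_1$, then $\min(P_{u,a},P_{u,b})$ has total mass at most $e^{-jr_1/2}\le\eta_1$.

Now assume the lemma up to level $h$, for all $j\ge n$, and write $r=r_h$. We may assume $r_{h+1}<2$, since otherwise the event in question is empty. In particular, $64r\le1/(48K)$.

Fix a node $u$ at level $h+1$, states $a,b$ and a time $j\ge n$. For each child $v$ of $u$, let $A_v$ and $A_v'$ be the laws of $S_j^v$ when $z_u=a$ and when $z_u=b$. Let $\alpha_v$ and $\alpha_v'$ be the corresponding conditional laws of $x_{j+1}^v$ given $S_j^v$. Put $d_v=H^2(\alpha_v,\alpha_v')$, or $d_v=0$ if $S_j^v$ is impossible under either law. Then $d_v$ depends only on $S_j^v$. We have
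\[P_{u,a}=\bigotimes_vA_v,\qquad P_{u,b}=\bigotimes_vA_v',\]
and on the support of $\mu=\min(P_{u,a},P_{u,b})$, subadditivity gives
\begin{equation}H^2(\hat P_{u,a},\hat P_{u,b})\le\sum_vd_v.\label{sum}\end{equation}

\emph{Step 1: no single term is large.} The law $\alpha_v$ is a mixture of the predictions $\hat P_{v,e}$, weighted by the posterior of $z_v$ given $S_j^v$ and $z_u=a$. Let $\beta$ be the total weight on bad states $e$. By convexity, $H^2(\alpha_v,\hat P_{v,\hat a_v})\le r+2\beta$. By \eqref{bad}, $\beta$ has mean at most $M\eta_h$ under $A_v$. So this distance exceeds $2r$ with $A_v$-probability at most $2M\eta_h/r\le2nM\eta_h$. The same holds for $\alpha_v'$ under $A_v'$. Since $\mu$ is dominated by both product laws, the triangle inequality gives
\begin{equation}\mu\{d_v>8r\text{ for some }v\}\le4nDM\eta_h.\label{cap}\end{equation}

\emph{Step 2: each term is controlled by the past.} We claim that
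\begin{equation}\E_{A_v}\min(d_v,8r)\le5\cdot10^4\,Kr\,H^2(A_v,A_v')+r/D.\label{relative}\end{equation}
(For Gaussian mixtures, an inequality of this kind is due to Jiang and Zhang \cite{jz}.)

Consider the following model on the subtree of $v$. Draw a uniform sign $\xi$, and then draw $z_v$ from $T_v(a,\cdot)$ if $\xi=1$ and from $T_v(b,\cdot)$ otherwise. By Lemma \ref{stable}, this model is $(64r,\gamma)$-stable with $\gamma=16\ell DM\eta_h$, so Lemma \ref{growth} applies to $\xi$. Here
\[N_j=\frac12\sum\frac{(A_v-A_v')^2}{A_v+A_v'}\le H^2(A_v,A_v').\]
Given the data, the next record has law $\bar\alpha=\frac{1+m_j}2\alpha_v+\frac{1-m_j}2\alpha_v'$. When $|m_j|\le1/2$, Bayes' rule gives
\[\Var(m_{j+1}\mid S_j^v)=\frac{(1-m_j^2)^2}4\sum\frac{(\alpha_v-\alpha_v')^2}{\bar\alpha}\ge\frac{d_v}8,\]
because $\bar\alpha\le(\sqrt{\alpha_v}+\sqrt{\alpha_v'})^2$. Also $\Pr[|m_j|>1/2]\le4N_j$. Since $A_v$ is at most twice the law of the data in this model,
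\[\E_{A_v}\min(d_v,8r)\le16(N_{j+1}-N_j)+64rN_j\le(49152K+64)rN_j+32n\gamma.\]
The choice of $K$ ensures $32n\gamma\le1/(nD)\le r/D$, which proves \eqref{relative}.

\emph{Step 3: adding up the children.} If $\sum_vH^2(A_v,A_v')\ge2K$, the past has already separated the two states. The total mass of $\mu$ is then at most $\prod_v(1-H^2(A_v,A_v')/2)\le e^{-K}$, and we are done.

Otherwise, consider $Y_v=\min(d_v/8r,1)$. Under $P_{u,a}$, these are independent variables in $[0,1]$. By \eqref{relative}, their sum has mean $s\le(10^5K^2+1)/8$. Since $\E2^{\sum Y_v}\le e^s$, the sum exceeds $2(s+K)$ with probability at most $e^{-K}$. Outside this event and the one in \eqref{cap},
\[\sum_vd_v\le16r(s+K)\le10^6K^2r=r_{h+1}.\]
The excluded $\mu$-mass is at most $e^{-K}+4nDM\eta_h\le\eta_{h+1}$. By \eqref{sum}, the induction is complete.\end{proof}

\subsection{Secret-Sharing Priors}

For the lower bound, we hide bits that are on the verge of being learned. We use the secret sharing scheme of Benaloh and Leichter \cite{bl} on iterates of the tribes function \cite{bol}, which play the role of the codes in \cite{challenges}.

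\begin{proof}[Proof of Theorem \ref{lower}]Let $m=2^k$ and $\phi(t)=1-(1-t^k)^m$. Since $\phi(1/4)\le1/4$ and $\phi(1/2)>1/2$, there is a fixed point $t_*\in[1/4,1/2]$. Using $mt_*^k\ge\phi(t_*)=t_*$, we find
\[\phi'(t_*)=kmt_*^{k-1}(1-t_*^k)^{m-1}\ge k(1-t_*)\ge k/2.\]

\emph{The model.} Every state is a string of $k$ bits. A root holds $k$ copies of a uniformly random \emph{secret} bit. Each bit of a non-leaf node has $m$ children attached to it, and each of them holds a uniformly random string whose parity is that bit. A tree has $W=k(km)^{\ell-1}$ leaf bits and at most $W$ nodes. We take $16n2^kW$ trees, so $D\le n2^{5k\ell}$. A record shows each leaf bit independently with probability $\lambda$ and erases it otherwise, where $(1-\lambda)^n=1-t_*$. Note that $\lambda\ge1/(4n)$.

Call a leaf bit \emph{known} if some record in $S_n$ shows it. Call a higher bit known if one of its $m$ children has all $k$ bits known, and call the secret known if some root bit is. A known bit can be decoded from the sample. For an unknown bit, given the erasure pattern, the shown values below it have the same law whichever value it takes. This follows by induction: each of its children has an unknown bit, and flipping that bit changes the child's parity without changing the law of what is shown. So the unknown secrets are independent and uniform under the posterior.

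\emph{Many secrets are nearly known.} In a tree with an unknown secret, call a leaf bit \emph{pivotal} if showing it would make the secret known. When leaf bits are known independently with probability $t$, the secret is known with probability $\Phi(t)=1-(1-\phi^{\circ(\ell-1)}(t))^k$. Put $d=(k/2)^\ell$. By the Margulis--Russo formula, the expected number of pivotal bits is
\[(1-t_*)\Phi'(t_*)=k(1-t_*)^k\phi'(t_*)^{\ell-1}\ge2d(1-t_*)^k.\]
The secret is unknown with probability $(1-t_*)^k\ge2^{-k}$. Conditioned on this, the number of pivotal bits has mean at least $2d$ and is at most $W$. So a tree has at least $d$ pivotal bits with probability at least $2^{-k}/W$. By Chebyshev's inequality, with probability at least $8/9$ there are at least $b=\lceil4n/d\rceil\le4n$ such trees.

\emph{The queries.} Suppose for now that the analyst sees $S_n$. She picks $b$ such trees, whose secrets we write as signs $s_1,\dotsc,s_b$, and marks exactly $\lceil d\rceil$ pivotal bits in each. For a new record $x$, let $I(x)$ be the set of trees in which $x$ shows a marked bit. The secrets of these trees can be decoded from $S_n$ and $x$. For signs $\tau\in\{\pm1\}^b$, she can therefore ask
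\[f_\tau(x)=\frac12+\frac1{2|I(x)|}\sum_{i\in I(x)}\tau_is_i,\]
with the value $1/2$ if $I(x)$ is empty or $x$ is inconsistent with $S_n$. The set $I(x)$ is nonempty with probability $\kappa\ge1-e^{-\lambda db}\ge1/2$. By symmetry among the trees,
\[p(f_\tau)=\frac12+\frac\kappa{2b}\sum_i\tau_is_i,\qquad\hat p(f_\tau)=\frac12.\]
She asks $q-1$ such queries with independent uniform $\tau$. The sums $\sum_i\tau_is_i$ are then independent sums of $b$ uniform signs. By the standard lower bound on binomial tails, each has absolute value at least $c\min\{b,\sqrt{b\log q}\}$ with probability at least $c/q$. Since $b\le\max\{1,8n/d\}$, this gives the stated error with constant probability.

Finally, one more query replaces access to the sample. There are finitely many possible posterior means, so a generic query gives each a different answer. The posterior mean determines the posterior law of the leaf bits, since a record shows all of them with positive probability. The analyst picks any sample that has this posterior and enough suitable trees, and proceeds as above. The law of the resulting errors depends only on the posterior.\end{proof}

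\section{Hierarchical Priors on Categorical Random Variables}\label{cat}

A Dirichlet vector is a normalized vector of independent gamma weights. We can now allow arbitrary weights from an arbitrary hierarchy. Let $\X$ be the disjoint union of the sets $\X_v$, give each $x\in\X_v$ a weight $w(x)\ge0$ that depends only on $z_v$, and let
\[p(x)=w(x)/\|w\|,\qquad\|w\|=\sum_xw(x)\in[1/R,R].\]
This also describes multilevel regression on grouped data: a record names a group $v$ and gives the covariates and response of one of its members.

\begin{thm}\label{categorical}Let $0<\eta<1/2$ and $L=\ell\log\big(2nDM\log(eR)/\eta\big)$. For any such population under an $(\ell,D,M)$-hierarchical prior, with probability at least $1-\eta$, the posterior after $n$ records is $\big((CL)^{2\ell+1}/n,\ \eta\big)$-subgaussian.\end{thm}

By Proposition \ref{game}, the posterior mean again attains the static bound up to a polylogarithmic factor for fixed $\ell$. For the Dirichlet prior itself, the bound of \cite{elder} is sharper.

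\begin{proof}We remove the normalization with the multinomial--Poisson transformation \cite{baker}, at the cost of one level. Every posterior is $(1,0)$-subgaussian, so we may assume $e^{-n/8}\le\eta/10$.

Let $\tau=\eta/(100n)$, and let $\mathcal T$ consist of the numbers $e^{i\tau}$ with $i\in\mathbb Z$ and $|i\tau|\le\log(R/\tau)+1$. Add a common root holding a uniform $t\in\mathcal T$, and copy $t$ into every state. Let a new record be a Poisson process on $\X$ with intensity $tw/n$. Its restrictions to the sets $\X_v$ are independent, so this is an $(\ell+1,D+1,M|\mathcal T|)$-hierarchical model.

Let $E$ be the event that $n$ new records contain exactly $n$ points in total. Given $E$, $z$ and $t$, these points in random order form a sample $S_n$ from $p$, and their division into records is uninformative. Put $\psi(s)=\Pr[\mathrm{Poisson}(e^s)=n]$. This function is unimodal and at most $1$, and $n\psi$ is the density of the logarithm of a $\mathrm{Gamma}(n,1)$ variable. Its integral outside $[\log\tau,\log(1/\tau)]$ is at most $2\tau$. Comparing a Riemann sum with the integral gives
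\[\tau|\mathcal T|\Pr[E\mid z]=\tau\sum_{t\in\mathcal T}\psi\big(\log(t\|w\|)\big)=\frac1n\pm4\tau=\frac{1\pm\eta/25}n.\]
So given $E$, the law of $(z,S_n)$ and the posterior of $z$ agree with the original ones up to factors $1\pm\eta/10$. The same comparison, with $\Pr[\mathrm{Gamma}(n,1)<n/2]\le e^{-n/8}$, shows that $t\|w\|<n/2$ has posterior probability at most $\eta/5$.

Apply Theorem \ref{main} to the new model with error parameter $\eta\Pr[E]/10$. Given $E$, with probability at least $1-\eta/10$, its posterior is $(\sigma^2,\eta/10)$-subgaussian with $\sigma^2=(CL)^{2\ell+1}/n$. Restrict the corresponding measure $\nu$ to $t\|w\|\ge n/2$. A new record is then nonempty with probability $\beta\ge1/3$.

Given a query $f$, consider two queries on new records: the indicator of being nonempty, and the average of $f$ over the points, taken to be $0$ if there are none. Their values are $\beta$ and $\beta p(f)$. Let $c_0$ and $c_1$ be their centers. If both values are within $s\le1/6$ of their centers, then $c_0\ge1/6$ and $|p(f)-c_1/c_0|\le12s$. Put $c_f=\min\{1,c_1/c_0\}$, or $c_f=0$ if $c_0=0$. For all $s>0$,
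\[\nu\{|p(f)-c_f|>12s\}\le\min\{1,4e^{-s^2/2\sigma^2}\}\le2e^{-s^2/4\sigma^2}.\]
Finally, the law of $p$ under $(1-\eta/10)\nu$ is dominated by the original posterior and has mass at least $1-\eta$.\end{proof}

\section{Discussion}\label{disc}

We now consider priors that are not presented as finite hierarchies, and then return to the lemma behind the proof.

\subsection{Which Graphical Priors Are Safe}

A \emph{Markov random field model} on a graph with $D$ vertices has a parameter $\theta\in\{1,\dotsc,M\}^D$ whose prior is a product of nonnegative functions on cliques. Its population is $\bigotimes_vQ_{v,\theta_v}$. Our two bounds together decide which graphs keep the posterior mean accurate.

\begin{cor}\label{dichotomy}Let $\mathcal G$ be a class of graphs closed under taking subgraphs.
\begin{enumerate}
\item If $\mathcal G$ omits some path, there is a constant $A=A(\mathcal G)$ such that the posterior mean wins in every model on a graph in $\mathcal G$ once
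\[n\ge A\log^A(3nDM/\delta)\cdot\eps^{-2}\log(2q/\delta).\]
\item Otherwise, for infinitely many $n$ there is a model on a graph in $\mathcal G$, with $D,M\le n^{21}$, in which two queries make the posterior mean err by at least $c$ with probability at least $c$.
\end{enumerate}\end{cor}
\begin{proof}Suppose that no path in $\mathcal G$ has more than $h$ vertices. A depth-first search forest of a graph in $\mathcal G$ has at most $h$ levels, and every edge joins a vertex to an ancestor. So the parameters in the subtree of a vertex $u$ are independent of all the others, given those at the ancestors of $u$. Let $z_u$ list the parameters at $u$ and its ancestors. These states are generated from parent to child, as required. Carry each measurement down to a common bottom level by a chain of copies. The result is a hierarchical model with at most $h+1$ levels, $(h+1)D$ nodes and $M^h$ states, so Corollary \ref{wins} applies.

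For the second claim, take Theorem \ref{lower} with $k=4$ and $n=2^\ell$. Order the leaves from left to right, and let $\theta_v$ list the states of $v$ and its ancestors. This sequence is a Markov chain with $16^\ell=n^4$ states, and hence a Markov random field on a path.\end{proof}

In particular, tractable inference does not imply safety. A hidden Markov prior can defeat the posterior mean, although its posterior is easy to compute.

\subsection{Continuous Parameters and Computation}

Since $M$ appears only inside a logarithm, finiteness is a mild restriction. Suppose that the populations $p$ and $p'$ of two models can be coupled with expected total variation distance at most $\tau$. Their samples can then be made to agree except with probability $n\tau$. The laws of $S_{n+1}$ are within $(n+1)\tau$, so the two posterior means, evaluated on the same sample, are within $2(n+1)\tau$ in expected total variation. By Markov's inequality, an $(\eps,\delta)$ guarantee for one model against analysts who see the data gives a $(3\eps,\delta+O(n\tau/\eps))$ guarantee for the other.

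Now let each node hold a bounded number of real parameters. Suppose that their range is polynomial in $nD$, as are the Lipschitz constants, in total variation, of the laws of the children and the measurements. Rounding to a grid achieves $\tau=\eps\delta/n$ with $\log M=O(\log(nD/\eps\delta))$. Corollary \ref{wins} then applies to the exact posterior mean of the continuous model.

The curator is also efficient in the finite model. Belief propagation on the forest uses $O(DM(n+M))$ operations and likelihood evaluations, after which he can sample records from $\hat p$. He can answer each query from $O(\eps^{-2}\log(q/\delta))$ fresh synthetic records. This adds $\eps$ to the error and reveals nothing beyond $S_n$.

\subsection{Implications of the Growth Lemma}

Lemma \ref{growth} does not refer to queries, hierarchies or dimension. Combined with Lemma \ref{stable} at the top level, it constrains every learning curve of a hierarchical model. For any function $\xi\in[-1,1]$ of all the parameters, with $L$ as in Theorem \ref{main} and $n\ge(CL)^{2\ell}$,
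\[\E\big[\E[\xi\mid S_{n+1}]^2\big]\le\Big(1+\frac{(CL)^{2\ell}}n\Big)\,\E\big[\E[\xi\mid S_n]^2\big]+\eta.\]
Take $\eta$ polynomially small. A hidden bit then cannot pass from essentially unknown to essentially known, near sample size $n$, in fewer than about $n/(CL)^{2\ell}$ records. The abrupt transitions behind the examples of \cite{challenges} cannot occur in a shallow hierarchy.

\section{Conclusion}\label{conc}

Elder's theorem showed that a Bayesian curator can sometimes dispense with obfuscation. Up to polylogarithmic factors, the same is true for every hierarchical model of bounded depth in the sense of sections \ref{hier} and \ref{cat}, with no conjugacy or convexity assumption. The exponent of the overhead is linear in the depth. Among subgraph-closed classes of graphical priors, long paths are the only obstruction.

Two questions remain. First, the optimal exponent lies between $\ell$ and $2\ell-1$, and we have determined it only for $\ell=1$. Second, Step 3 in the proof of Lemma \ref{key} uses the independence of the measurements given the parameters. Some restriction on the likelihood is necessary, since Elder's parity example has independent parameters. We do not know whether it is enough for the likelihood to factor over the leaves, which would allow arbitrary shared covariates and correlated patterns of missing data.

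\end{document}
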